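# A Short Proof of the Gap between Complexity Bounds in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ambainis, Apsītis, Calude, Freivalds, Karpinski, Larfeldt, Sala and Smotrovs measured the complexity of inductive inference on the first $n$ *different* functions of a numbering. They proved that every recursively enumerable class of total recursive functions can be predicted with at most $n/2+o(n)$ errors for infinitely many $n$.

This note gives a short proof. One strategy predicts the least available value, and another predicts the greatest. Apart from a negligible part, their errors are charged to two disjoint sets of functions, and one of these sets has at most $n/2$ elements. The two linear lower bounds accompanying the theorem are also proved, by a single construction.

## 1 Introduction

### 1.1 Gaps in Kolmogorov complexity

Martin-Löf [6] showed that every infinite binary sequence has infinitely many compressible prefixes. For Kolmogorov complexity, therefore, bounds valid *for all $n$* differ from bounds valid *for infinitely many $n$*. Similar gaps occur in inductive inference [3]. This note concerns the gap found by Ambainis et al. [1]. Kolmogorov complexity motivates the question but is not used in the proofs.

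### 1.2 Gaps in inductive inference

Let $\tau_1,\tau_2,\ldots$ be an effective list of total recursive functions. Gold's method of enumeration [4] predicts $\tau_n$ with at most $n-1$ errors. Bārzdiņš and Freivalds [2] reduced this to a logarithmic number; see the survey [3]. Jain and Kinber [5] studied the analogous measure for learning languages.

In these results $n$ counts indices. In [1] it counts different functions, and the bounds become linear. There are classes on which every strategy needs $\Omega(n)$ mindchanges, and classes on which every strategy needs $n-o(n)$ infinitely often [1, Theorems 12 and 13]. Nevertheless, every class has a strategy that makes only $n/2+o(n)$ prediction errors for infinitely many $n$ [1, Theorem 14]. This last theorem establishes the gap. It is the main subject of this note and appears below as Theorem 8.

The only earlier proof I know is the one in [1]. It pairs Gold's strategy with a strategy that contradicts it whenever a suitable candidate is available. It then chooses a function on which the first strategy errs often and extracts a chain of witnesses. The second strategy is analysed on those witnesses by cases, and the remaining functions are left to a similar argument.

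I keep two ideas of [1]: using two strategies, and cutting the numbering into rapidly growing pieces. Charging an error to a refuted candidate is the standard analysis of Gold's method. The change is to compare candidates by their *values* instead of their indices. The two strategies then become symmetric, and the witnesses and cases are replaced by one observation: a set whose least and greatest elements coincide has only one element.

Section 3 treats the lower bounds. Section 4 proves the main theorem and is independent of Section 3.

## 2 Technical Preliminaries

Functions map $\mathbb N=\{0,1,\ldots\}$ to $\mathbb N$ and are identified with their sequences of values. The string $f(0)\ldots f(x-1)$ is written $f|x$. For a set $V$ of functions and a string $\sigma$, let $V[\sigma]$ be the set of members of $V$ that begin with $\sigma$. Functions are ordered *lexicographically*: $f<g$ if $f(x)<g(x)$ at the first $x$ where they differ.

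**Definition 1.** An *enumerated class* $(U,\tau)$ is a set $U=\{\tau_1,\tau_2,\ldots\}$ with a numbering such that $(i,x)\mapsto\tau_i(x)$ is total recursive. Repetitions are allowed.

**Definition 2.** A *strategy* is a partial recursive map $F$ from strings to $\mathbb N$. On a function $f$ it receives the inputs $f|1,f|2,\ldots$.

1. $F$ *predicts* $f$ if it is defined on all these inputs and $F(f|x)=f(x)$ for all but finitely many $x$. The exceptions are *errors*, and $F^{NV}(f)$ is their number.
2. $F$ *identifies* $f$ if, for all large $x$, the value $F(f|x)$ is one fixed Gödel number of $f$. An output different from the preceding output is a *mindchange*, and $F^{EX}(f)$ is the number of mindchanges.

A strategy predicts or identifies $U$ if it does so for every $f\in U$.

**Definition 3.** $F^{NV}_{U,\tau}(n)$ and $F^{EX}_{U,\tau}(n)$ are the maxima of $F^{NV}(f)$ and $F^{EX}(f)$ over the first $n$ different functions $f$ in the list $\tau_1,\tau_2,\ldots$.

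This definition presupposes that $U$ is infinite, and we assume so throughout. For finite $U$, following the first consistent $\tau_i$ gives fewer than $card(U)$ errors on every member, so the upper bounds are trivial.

The following conversion is well known [3].

**Lemma 4.** *If $G$ predicts $U$, then some strategy $F$ identifies $U$ with $F^{EX}(f)\le G^{NV}(f)$ for all $f\in U$.*

*Proof.* On the first input, and after each error of $G$, let $F$ output a program that prints the data seen so far and then repeatedly appends the prediction of $G$. At other times $F$ repeats its previous output. The last program so produced computes $f$. □

## 3 Linear Lower Bounds

The diagonalization below is that of [1]: offer two continuations and wait for a mindchange. There it is restarted in each block of indices. Here it is run once for each strategy, so each further mindchange costs at most one new function.

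Let $F_0,F_1,\ldots$ be a standard enumeration of all strategies.

**Theorem 5.** *Let $c:\{1,2,\ldots\}\to\mathbb N$ be recursive and take every value infinitely often. There is an infinite enumerated class $(U,\tau)$ such that, if $F_e$ identifies $U$, then for all $n\ge1$*
$$(F_e)^{EX}_{U,\tau}(n)\ \ge\ card\{t<n: c(t)=e\}-1 .$$

*Proof.* Fix $e$. Let $\sigma_0$ be the empty string and let $q_0=-1$. We run rounds $j=0,1,\ldots$, each divided into stages $s=1,2,\ldots$.

At stage $s$ of round $j$, simulate $F_e$ for $s$ steps on each string $\sigma_jb0^r$ with $b\in\{0,1\}$ and $r\le s$. The round ends at the first output found that differs from $q_j$. Call this output $q_{j+1}$, call the corresponding bit $b_j$, and put $\sigma_{j+1}=\sigma_jb_j0^s$. A round may last forever.

For a nonempty binary word $w=w_0\ldots w_{m-1}$, let $f_{e,w}$ be the sequence printed as follows. Run the rounds, printing $w_j$ at the start of round $j$ and one $0$ at each stage. Once a round ends with $b_j\ne w_j$ or with $j=m-1$, stop running rounds and print zeros forever.

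These functions are total and recursive uniformly in $e,w$. On entering round $j$, the program has printed exactly $\sigma_j$. The functions have two further properties.

(a) *There are at most $m$ different nonzero functions $f_{e,w}$ with $|w|\le m$.* Indeed, if the last $1$ is printed in round $j<m$, the function is $\sigma_j10^\infty$.

(b) *If $F_e$ identifies every $f_{e,w}$ with $|w|=m$, it makes at least $m-1$ mindchanges on one of them.* Suppose that some round $j<m$ lasts forever. Words beginning with $b_0\ldots b_{j-1}$ then yield both $\sigma_j00^\infty$ and $\sigma_j10^\infty$. On either function $F_e$ can converge only to $q_j$, so it fails on one of them. Hence all $m$ rounds end. For $w=b_0\ldots b_{m-1}$, the outputs of $F_e$ on $f_{e,w}$ include $q_1,\ldots,q_m$ in this order, and consecutive terms differ.

Now build $\tau$ in steps $t=1,2,\ldots$. If $c(t)$ is the $m$-th occurrence of the value $e$, append the $2^m$ functions $f_{e,w}$ with $|w|=m$. The class is infinite: for the strategy $F_e(\sigma)=|\sigma|$ every round ends, and all the functions $\sigma_j10^\infty$ are listed.

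Put $m_e=card\{t<n:c(t)=e\}$. By (a), the steps $t<n$ list at most $1+\sum_e m_e=n$ different functions. These are therefore among the first $n$ different functions of $\tau$. The bound follows from (b) if $m_e\ge1$, and is trivial otherwise. □

**Corollary 6** ([1, Theorem 12]). *There is an enumerated class such that every $F_e$ identifying it satisfies $(F_e)^{EX}_{U,\tau}(n)\ge n/2^{e+1}-2$ for all $n$.*

*Proof.* Take $c(t)=\nu(t)$, the exponent of $2$ in $t$. At least $\lfloor n/2^{e+1}\rfloor$ numbers $t<n$ have $\nu(t)=e$. □

**Corollary 7** ([1, Theorem 13]). *There is an enumerated class such that every $F$ identifying it satisfies $F^{EX}_{U,\tau}(n)\ge n-o(n)$ for infinitely many $n$.*

*Proof.* Take $c(t)=\nu(i)$ for $i!\le t<(i+1)!$, where $i\ge1$. If $\nu(i)=e$ and $n=(i+1)!$, the bound for $F_e$ is at least $n-n/(i+1)-1$. □

By Lemma 4, linear bounds of both kinds hold for prediction as well.

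## 4 Two Symmetric Inference Algorithms

**Theorem 8** ([1, Theorem 14]). *Every enumerated class $(U,\tau)$ is predicted by a strategy $G$ such that, for infinitely many $n$,*
$$G^{NV}_{U,\tau}(n)\le \frac n2+\sqrt n .$$

*Proof.* For a finite set $V$ of functions, consider all the sets $V[\sigma]$ that have at least two elements. Let $L(V)$ consist of their lexicographically least elements, and $R(V)$ of their greatest elements.

**Lemma 9.** *$L(V)$ and $R(V)$ are disjoint.*

*Proof.* Suppose $h=\min V[\sigma]=\max V[\rho]$. Both $\sigma$ and $\rho$ are prefixes of $h$, so one of the two sets contains the other. In the smaller set $h$ is both least and greatest, so that set has only one element. □

*The strategies.* Put $M_0=0$. Let $M_k$ be the least $M$ for which $\tau_1|M,\ldots,\tau_M|M$ include more than $M_{k-1}^2$ different strings. Since $U$ is infinite, this defines an increasing recursive sequence. Put
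$$V_k=\{\tau_1,\ldots,\tau_{M_k}\},\qquad n_k=card(V_k).$$
Thus $V_0$ is empty, $V_k$ consists of the first $n_k$ different functions, and $n_{k-1}\le M_{k-1}<\sqrt{n_k}$.

On an input $\sigma$ of length $x$, find the least $j$ with $V_j[\sigma]\neq\emptyset$ and put
$$G_{\min}(\sigma)=\min\{h(x):h\in V_j[\sigma]\},\qquad G_{\max}(\sigma)=\max\{h(x):h\in V_j[\sigma]\}.$$
Each prediction uses only finitely many values $\tau_i(y)$ and needs no test for equality of functions. Both strategies are therefore partial recursive, and they are defined on every prefix of every member of $U$.

*The errors.* Let $f\in V_k$. The prediction of $G_{\min}$ for $f(x)$ equals $h(x)$, where $h=\min V_j[f|x]$ and $j\le k$ is the number found by the strategy. If the prediction is wrong, charge the error to $h$. No function is charged twice, because $x$ is the first point where $h$ differs from $f$.

If $j<k$, then $h\in V_{k-1}$. If $j=k$, then $V_k[f|x]$ contains the two different functions $h$ and $f$, so $h\in L(V_k)$. The same reasoning applies to $G_{\max}$ with $R(V_k)$. Hence both strategies predict $U$, and
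$$(G_{\min})^{NV}_{U,\tau}(n_k)\le card(L(V_k))+n_{k-1},\qquad (G_{\max})^{NV}_{U,\tau}(n_k)\le card(R(V_k))+n_{k-1}.$$

By Lemma 9, one of $L(V_k)$ and $R(V_k)$ has at most $n_k/2$ elements. So for each $k\ge1$ one of the two strategies meets the required bound at $n=n_k$. One of them does so for infinitely many $k$. □

**Corollary 10** ([1, Corollary 19]). *Every enumerated class $(U,\tau)$ is identified by a strategy $F$ with $F^{EX}_{U,\tau}(n)\le n/2+\sqrt n$ for infinitely many $n$.*

*Proof.* Apply Lemma 4 to the strategy of Theorem 8. □

Corollaries 7 and 10 together give the gap. The coefficient $1/2$ can always be achieved for infinitely many $n$, whereas for some classes no coefficient below $1$ can be achieved for all large $n$.

Both $G_{\min}$ and $G_{\max}$ are obtained uniformly from a program for $\tau$. Ambainis et al. [1, Theorem 21] show that no finite set of uniform strategies can achieve a coefficient below $1/2$ on every class. That result is neither used nor reproved here, and their question whether arbitrary strategies can do better is not settled by this note.
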